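\documentclass[conference,10pt]{IEEEtran}

\usepackage{times,amsmath,amssymb,framed,color}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}

\newcommand{\ALG}{\textsc{Alg}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\CEN}{\textsc{Cen}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Analysis of the Gravity Center Strategy\\
for Intra Provider Service Migration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
A virtual server can follow its clients through a network, but every
move has a price. Arora, Bienkowski, Feldmann, Schaffrath and Schmid
showed that a deterministic strategy based on gravity centers is
$O(\log n)$-competitive on $n$ nodes if access costs form a metric and
all migrations cost the same. Their proof examines each request
separately and combines the resulting estimates by double counting.

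This paper gives a shorter, self-contained proof. It compares the
gravity center with one other node, once per phase, and needs neither
of the two original lemmas. As in the original result, the ratio grows
by a factor $\mu$ if migration costs vary by a factor $\mu$. With an
explicit rule for the last round of an epoch, the bound holds for any
number of requests per round and has no additive term. We also show
that the bound stated by Arora et al.\ for several providers cannot be
achieved deterministically if transit between providers may be
arbitrarily more expensive than migration within one.
\end{abstract}

\section{Introduction}

The clients of a network service rarely stay in one place. Demand
shifts between districts and between continents in the course of a
day, and a server that was well placed in the morning may be far from
its users by the evening. \emph{Network virtualization} lets the
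operator relocate the server. A relocation transfers the entire server
state, so it only pays off if enough later requests profit from it,
and these requests are not known yet.

Arora et al.~\cite{arora} study this tradeoff by means of
\emph{competitive analysis}. Their algorithm \CEN\ keeps track of the
nodes that would have served the recent requests cheaply. Whenever its
own location has become too expensive, it moves to the \emph{gravity
center} of these nodes. The central theorem
of~\cite{arora}, Theorem~3.6, states that \CEN\ is
$O(\log n)$-competitive in a single provider network with $n$ nodes
and constant bandwidth.

The difficulty is to show that a constant fraction of the candidate
nodes drops out between two migrations. In~\cite{arora} this takes two
steps. Lemma~3.4 proves, by two chains of estimates, that each request
charges a quarter of the candidates at least a fifth of what it
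charges the gravity center. As different requests may hit different
quarters, Lemma~3.5 then uses double counting to find an eighth of the
candidates with a large total charge.

We look only at the totals. Two nodes that are both cheap for the same
requests must be close to each other, and a node that is expensive for
these requests must be far from both. The surviving candidates thus
form a small cluster far away from the gravity center. Such a cluster
contains at most two thirds of the candidates, for otherwise any of
its nodes would be a better center.

\subsection{Related Work}

\textbf{Service Migration.} The model and a randomized algorithm with
a logarithmic ratio for constant bandwidth are due to Bienkowski et
al.~\cite{visa}. The algorithm \CEN, its guarantee, and the accounting
by epochs and phases that we use are from~\cite{arora}. A
deterministic logarithmic bound also appears in the journal
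article~\cite{ton}, whose full text was not available to us. Our
comparisons and statement numbers refer to the arXiv version
of~\cite{arora}, which contains the simplest earlier proof that we
know.

\textbf{Online Algorithms.} Service migration is a \emph{metrical task
system}. Epochs that last until every state has become expensive go
back to Borodin, Linial and Saks~\cite{bls}. So does the adversary of
Section~\ref{sec:inter}, which always penalizes the current choice of
the online algorithm. Summing the triangle inequality over a multi-set
of requests is a standard device in \emph{file migration}; see, e.g.,
\cite[Section~2.1]{bbm}.

\textbf{Robust Medians.} The principle that a median cannot be far
from a cluster holding a large majority of the points is well known in
statistics; see Minsker~\cite[Lemma~2.1]{minsker} and Hsu and
Sabato~\cite{hsu}. Exchanging the center for a member of the cluster
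is also the idea behind~\cite[Lemma~3.4]{arora}. In these results the
cluster surrounds a single point, which in~\cite{arora} is one
request. Our contribution is to obtain the cluster directly from the
accumulated costs, so that one exchange handles a whole phase. None of
the cited results is used in our proofs.

\subsection{Contributions and Organization}

After fixing the model (Section~\ref{sec:model}), we prove the
guarantee of \CEN\ for constant and general bandwidths at once
(Section~\ref{sec:intra}). The proof shows that a third of the
candidates, rather than an eighth, drops out in each phase spent at a
gravity center. Section~\ref{sec:inter}, on which this proof does not
depend, discusses how far the result extends to several providers.
Section~\ref{sec:conclusion} concludes.

\section{Architecture}\label{sec:model}

\subsection{Cost Model}

One server is hosted in a connected substrate network $G=(V,E)$ with
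$n\geq 2$ nodes. Serving a request issued at node $r$ from node $v$
incurs the \emph{access cost} $d(v,r)$, where $d$ is the shortest path
metric of the link latencies.

The \emph{migration cost} is the size of the server divided by the
smallest bandwidth on the migration path. Let $\beta$ be the server
size divided by the smallest bandwidth in $G$, and let $\mu$ be the
ratio of the largest to the smallest bandwidth. We only use that every
migration costs between $\beta/\mu$ and $\beta$. Constant bandwidth is
the case $\mu=1$.

\subsection{Competitive Analysis}

As in~\cite{arora}, each \emph{round} has three steps: a finite
multi-set of requests is revealed, the algorithm may migrate the
server, and the requests are served from the resulting location. Let
$\ALG(\sigma)$ be the total cost of an online algorithm on a request
sequence $\sigma$, and let $\OPT(\sigma)$ be the cost of an optimal
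offline algorithm starting at the same node. We call \ALG\
\emph{$\rho$-competitive} if $\ALG(\sigma)\leq\rho\cdot\OPT(\sigma)$
for all $\sigma$.

\section{Competitive Intra-Provider Migration}\label{sec:intra}

This section recalls the algorithm, bounds its progress in one phase,
and derives the competitive ratio.

\subsection{The \CEN\ Algorithm}

A \emph{gravity center} of a nonempty set $U\subseteq V$ is a node
$g\in U$ that minimizes $\sum_{u\in U}d(g,u)$.\footnote{The formula
printed in~\cite{arora} sums over the access points. The accompanying
text speaks of the center of the active nodes, and the proof there
sums over $U$. We follow the text and the proof.}

\begin{shaded}
The run of \CEN\ consists of \emph{epochs}, which are split into
\emph{phases}. The counter $C(v)$ is the sum of $d(v,r)$ over all
requests $r$ revealed so far in the epoch. A node $v$ is \emph{active}
while $C(v)<\beta/40$.

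In each round, \CEN\ first updates the counters. It serves the round
from its current node if this keeps the access cost of the phase below
$\beta$. Otherwise the phase ends, and there are two cases.

If some node is active, \CEN\ moves to a gravity center of the active
nodes and serves the round there, as the first round of a new phase.

If no node is active, the round \emph{closes} the epoch. \CEN\ serves
it from a node where its access cost is smallest. The next round
starts a new epoch, with all counters at zero.
\end{shaded}

The description in~\cite{arora} does not say where the round that
reaches the threshold is served. We have fixed this so that rounds of
any size are allowed. Section~\ref{sec:remarks} covers the other
natural conventions.

Suppose that $m$ requests have been revealed in the epoch. Summing the
triangle inequalities
$d(u,r)-d(v,r)\leq d(u,v)\leq d(u,r)+d(v,r)$ over these requests gives
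\begin{equation}\label{eq:tri}
C(u)-C(v)\;\leq\; m\cdot d(u,v)\;\leq\; C(u)+C(v)
\end{equation}
for all nodes $u,v$. This is all that the following lemma needs to
know about the requests.

\begin{lemma}\label{lem:shrink}
Let $g$ be a gravity center of $U$. Whenever $C(g)\geq\beta$, at most
$\frac23|U|$ nodes of $U$ are active.
\end{lemma}
\begin{IEEEproof}
Let $S$ be the set of active nodes of $U$; we may assume that it is
nonempty. Fix $s\in S$ and let $D=d(g,s)$. By~\eqref{eq:tri}, every
$u\in S$ satisfies
\[
m\cdot d(s,u)\;<\;\frac{\beta}{20}\;<\;\frac{C(g)-C(s)}{4}
\;\leq\; m\cdot\frac{D}{4}.
\]
Hence $D>0$, $d(s,u)<D/4$, and therefore $d(g,u)>3D/4$.

Moving the center from $g$ to $s$ thus shortens the distance to each
node of $S$ by at least $D/2$, and lengthens the distance to any other
node by at most $D$. As $g$ is a gravity center,
$|S|\cdot D/2\leq(|U|-|S|)\cdot D$, that is, $|S|\leq\frac23|U|$.
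\end{IEEEproof}

It remains to add up the costs.

\begin{theorem}\label{thm:main}
\CEN\ is $O(\log n)$-competitive for constant bandwidth and
$O(\mu\log n)$-competitive in general. More precisely, with
$p=2+\log_{3/2}n$, every sequence $\sigma$ satisfies
\[
\CEN(\sigma)\;\leq\;(82\,\mu\,p+1)\cdot\OPT(\sigma).
\]
\end{theorem}
\begin{IEEEproof}
Every phase of an epoch except the first is spent at a gravity center
$g$ of the nodes that are active when it starts, and $C(g)\geq\beta$
when it ends. Inactive nodes stay inactive throughout the epoch. By
Lemma~\ref{lem:shrink}, such a phase leaves at most two thirds of the
active nodes, so an epoch has at most $p$ phases.

A phase costs less than $\beta$ for access and at most $\beta$ for the
migration that follows it. In a closing round, \CEN\ pays no more for
access than \OPT\ does. If $\ell$ epochs are completed, then
\[
\CEN(\sigma)\;\leq\;2p\,(\ell+1)\,\beta+\OPT(\sigma).
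\]

In a completed epoch, \OPT\ either migrates and pays at least
$\beta/\mu$, or stays at one node $v$ and pays $C(v)\geq\beta/40$.
Thus $\ell\beta\leq40\mu\cdot\OPT(\sigma)$. If
$\OPT(\sigma)\geq\beta/\mu$, we get
$(\ell+1)\beta\leq41\mu\cdot\OPT(\sigma)$, which gives the bound.
Otherwise \OPT\ never migrates, and all of $\sigma$ costs less than
$\beta$ at the initial node. Then \CEN\ stays there too and pays
$\OPT(\sigma)$.
\end{IEEEproof}

\subsection{Remarks}\label{sec:remarks}

The proof uses two properties of a phase at a node $v$: its access
cost is below $\beta$, and it ends only when $C(v)\geq\beta$. Both
still hold if a phase ends as soon as $C(v)$ reaches $\beta$, which is
how~\cite{arora} words the rule for general bandwidths.

One may also let \CEN\ serve each round before it tests the threshold,
and stay where it is when an epoch ends. The bound on the number of
phases and the lower bound on \OPT\ are unchanged. A phase now costs
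at most $2\beta+B$, where $B$ bounds the access cost of one round.
The ratio is therefore $O(\mu\log n)$ if $B=O(\beta)$. This
corresponds to the assumption of few, cheap requests per round under
which~\cite{arora} allows this order of steps. It cannot be dropped
for this variant, since one large round at another node would be
arbitrarily expensive.

Finally, the threshold $\beta/40$ plays no special role.
Lemma~\ref{lem:shrink} holds for every threshold $\tau$ with
$2\tau\leq(\beta-\tau)/4$, that is, for $\tau\leq\beta/9$. Each
request may also carry a nonnegative cost that is independent of the
server location, such as a first wireless hop, because this
preserves~\eqref{eq:tri}.

\section{Inter-Provider Migration}\label{sec:inter}

In the multi provider model of~\cite{arora}, the nodes are divided
among $k$ providers and access costs are hop distances. A migration
costs $\beta$, plus a transit cost $\pi\geq\beta$ for each provider
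boundary that it crosses. Let $\Delta$ be the largest number of
boundaries that a cheapest migration has to cross, and let $n_1$ be
the size of the largest provider. Theorem~4.2 of~\cite{arora} states
the ratio $O(\log n\,(\log n_1+\Delta))$ for a deterministic extension
of \CEN\ with three levels of epochs.

For bounded $\pi/\beta$, \CEN\ itself achieves this ratio. All
migration costs lie between $\beta$ and $\beta+\Delta\pi$. By
Theorem~\ref{thm:main}, \CEN\ run with $\beta+\Delta\pi$ in place of
$\beta$ is therefore $O((1+\Delta\pi/\beta)\log n)$-competitive.

For arbitrary $\pi/\beta$, the stated bound does not hold. Its proof
charges the offline algorithm $\beta/40$ in every epoch of the lowest
level. Such an epoch monitors only the provider hosting the online
server, while the offline server may be with another one. On the
following networks the stated bound would be $O(\log^2k)$.

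\begin{theorem}\label{thm:lower}
Let $k\geq3$ and $\beta\geq1$ be integers and let $\pi=k\beta$. There
is a network with $k$ providers, at most $k^3$ nodes and $\Delta=1$ on
which no deterministic online algorithm has a competitive ratio below
$(k-1)/3$, even if an additive constant is allowed.
\end{theorem}
\begin{IEEEproof}
Take nodes $z_1,\dots,z_k$ and $h_1,\dots,h_k$, with indices modulo
$k$. For all $i\neq j$, join $z_i$ to $h_j$ by a new path of $k$
links. This gives $2k+k(k-1)^2\leq k^3$ nodes. Provider $i$ owns
$z_i$, the inner nodes of the paths starting at $z_i$, and $h_{i+1}$.

Each provider is connected. Distinct providers $i$ and $j$ are
adjacent via $h_{j+1}$ unless $i=j+1$, and via $h_{i+1}$ unless
$j=i+1$. As $k\geq3$, at most one exception applies, so $\Delta=1$.
The nodes fewer than $k$ hops from $h_i$ are $h_i$ and the inner nodes
of the paths ending there. None of them belongs to provider $i$,
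whereas every other provider owns a neighbor of $h_i$.

The adversary works in \emph{stages} of $\beta$ rounds. If the online
server is with provider $i$ when a stage starts, each round of the
stage has one request at $h_i$. The online algorithm either leaves
provider $i$ or pays at least $k$ per request. In both cases the stage
costs at least $k\beta$.

In a block of $k-1$ consecutive stages, some $h_j$ is never requested.
An offline algorithm spends the block with provider $j$ and serves
each stage from a neighbor of the requested node. It pays at most
$\pi+2(k-1)\beta<3k\beta$ for the block, while the online algorithm
pays at least $(k-1)k\beta$. The adversary can play arbitrarily many
blocks, and the claim follows.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

The logarithmic guarantee of \CEN\ rests on one fact: the counters
inherit the triangle inequality from the individual requests. Once the
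gravity center is expensive, the nodes that are still cheap form a
small, distant cluster, and a single exchange shows that at least a
third of the candidates are gone. Across providers, a deterministic
ratio polylogarithmic in $n$ requires a restriction on $\pi/\beta$,
even for $\Delta=1$. We have not determined the best dependence on
this quotient.

\end{document}
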